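# A Majority Rule for Plane Wave Detection by Differential Semblance Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Differential Semblance Optimization (DSO) approaches a nonconvex least-squares problem along a path of minimizers of penalty functions. Gockenbach proved that this path exists for small, smooth perturbations of a single event. We ask where it leads when the data contain competing events.

For plane wave detection on a finite array, the answer is a majority rule. Suppose one plane wave carries more than half of the energy, and the rest of the data is an arbitrary $L^2$ function. Then the DSO function has a unique global minimizer for every penalty parameter up to an explicit multiple of frequency times aperture. These minimizers form an analytic path toward the slope of that wave. If, in addition, the data are sufficiently smooth in time, the remainder is incoherent with the wave, and the array is large, then the path continues to the global least-squares minimizer.

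The fraction one half is optimal: for any smaller fraction, the path can end at an arbitrarily weak wave. The rule fails for the layer-over-half-space problem, even when one reflection carries two thirds of the energy.

## 1 Introduction

A seismic record seldom contains just one event. The wave of interest arrives together with multiples and other coherent signals, which may be nearly as strong. A method that fits a single event must choose among them.

In the abstract formulation of Gockenbach [4], the data predicted by parameters $s$ and $y$ are $A(s)y$, and the physical models satisfy $Wy=0$. The Output Least-Squares (OLS) and DSO functions for data $d$ are

$$J_\infty(s,d)=\min_{Wy=0}\|A(s)y-d\|^2,\qquad J_r(s,d)=\min_y\left\{\|A(s)y-d\|^2+r^2\|Wy\|^2\right\}.$$

The method of [4] is to minimize $J_r$ for small $r$ and follow the minimizer as $r\uparrow\infty$. The global minimizer of $J_\infty$ selects the event that explains the most energy. The path, however, begins at a compromise among all the events. *Which event does it select?*

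For plane wave detection, we show that the path selects any wave whose share $\alpha$ of the energy exceeds $1/2$. More precisely, it consists of unique global minimizers and stays within $1/(\sqrt3r)$ of the slope of that wave for

$$0<r\le(2\alpha-1)^2\,\omega X/576.$$

Here $\omega$ is a mean frequency of the wave and $X$ is the half-width of the array. The other events need not be smooth, band-limited, or separated in slope.

Section 2 recalls the two model problems of [4], and Section 3 isolates the property that distinguishes them. In Section 4 we compare the DSO function of arbitrary data with the scalar function $1/(1+|u|^2)$. The main step is a sharp bound on the Hessian in terms of the gradient, which requires no commutativity. Section 5 derives the abstract majority rule.

In Section 6 we compare the rule with earlier work and apply it to plane waves. We continue the path to $r=\infty$ for smooth, incoherent interference on a large array, and we show that $1/2$ cannot be lowered. Finally, we prove that the rule is false for the layer-over-half-space problem.

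## 2 Two examples

As in [4], all data are periodic in time with mean zero. We take the period to be $2\pi$ and normalize all measures to have mass one; $\operatorname{av}$ denotes an average. In both examples $A(s)$ is injective, so we can use $v=A(s)y$ as the inner variable. With $P(s)=WA(s)^{-1}$,

$$J_r(s,d)=\min_v\left\{\|v-d\|^2+r^2\|P(s)v\|^2\right\}.\tag{2.1}$$

### 2.1 Plane wave detection

The receivers fill the cube $(-X,X)^n$; the case treated in [4] is $n=1$. For a slope $s\in\mathbb R^n$, let $A(s)y=(\partial_ty)(x,t+s\cdot x)$ and $W=\nabla_x$, with $y\in H^1$. Then

$$P(s)v=\nabla_x\partial_t^{-1}v-sv.$$

The domain consists of all $v\in L^2$ for which this expression is in $L^2$. The null space consists of the plane waves $f(t+s\cdot x)$.

### 2.2 Determining velocity and depth

Here $s=(c,\ell)$ consists of a positive velocity and a positive depth. The travel time at half-offset $h\in[0,H]$ is $\tau(h,s)=2\sqrt{\ell^2+h^2}/c$. With $A(s)y=(\partial_ty)(h,t-\tau)$ and $W=\partial_h$, we obtain

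$$P(s)v=\partial_h\partial_t^{-1}v+p(h,s)v,\qquad p(h,s)=\frac{2h}{c\sqrt{\ell^2+h^2}}.$$

In the first example, a change of $s$ affects every receiver equally. In the second it does not.

## 3 Abstract formulation

We call a family $P(s)$, $s\in\mathbb R^n$, *admissible* if it satisfies the following assumptions.

**(A1)** $P(0)$ is a closed, densely defined operator between real Hilbert spaces $D$ and $E$. Its domain is denoted by $\mathcal V$.

**(A2)** $P(s)=P(0)-B(s)$, where $B:\mathbb R^n\to\mathcal L(D,E)$ is linear.

**(A3)** $\|B(s)v\|=|s|\,\|v\|$ for all $s$ and $v$.

The family of Section 2.1 is admissible.

An *event* with parameter $s^*$ is a unit vector $d^*$ such that $P(s^*)d^*=0$. Its *share* of nonzero data $d$ is

$$\alpha=\langle d,d^*\rangle^2/\|d\|^2.$$

The largest share of an event with parameter $s$ is the *semblance* $S(s)=1-J_\infty(s,d)/\|d\|^2$.

The *defect* $\varepsilon(r)$ of an event is the least constant such that

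$$|\langle B(\xi)d^*,rP(s^*)w\rangle|\le\varepsilon(r)|\xi|\left(\|w\|^2+r^2\|P(s^*)w\|^2\right)^{1/2}\tag{3.1}$$

for all $\xi\in\mathbb R^n$ and $w\in\mathcal V$. It is nondecreasing in $r$ and does not involve the rest of the data. Approximating $B(\xi)d^*$ by vectors in the domain of $P(s^*)^*$ shows that $\varepsilon(r)\to0$ as $r\downarrow0$.

The defect can be interpreted through the dual function of [4], which here is $J_0(s,d^*)=|s-s^*|^2$. By (4.4) below, $1-\varepsilon(r)^2$ is the least eigenvalue of $\nabla^2J_r(s^*,d^*)/(2r^2)$. Thus $\varepsilon(r)^2$ is the fraction of the curvature of $J_0$ that $J_r/r^2$ has lost.

## 4 Analysis of the inner problem

### 4.1 Preliminaries

Put $u=r(s-s^*)$ and $T(u)=rP(s^*)-B(u)$. The family $T$ is admissible. Define

$$q_u(v,w)=\langle v,w\rangle+\langle T(u)v,T(u)w\rangle,\qquad\|w\|_u^2=q_u(w,w).$$

For $g\in D$, let $R(u)g$ be the solution $v\in\mathcal V$ of the normal equations

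$$q_u(v,w)=\langle g,w\rangle\quad\text{for all }w\in\mathcal V.\tag{4.1}$$

Then $R(u)$ is self-adjoint and

$$J_r(s,d)=\|d\|^2-\langle d,R(u)d\rangle.\tag{4.2}$$

The forms in (4.1) are polynomial in $(s,r)$ and coercive in the graph norm of $\mathcal V$. Hence $J_r(s,d)$ is real analytic in $(s,r)$ for $r>0$.

A *profile* is a function $G(u)=\langle\nu,R(u)\nu\rangle$ obtained from any admissible family $T$ and any unit vector $\nu$. Write $\rho(t)=1/(1+t^2)$, and $\rho(u)=\rho(|u|)$ for vectors. Taking $D=\mathbb R$ and $E=\mathbb R^n$ shows that every translate of $\rho$ is a profile. We have

$$|\nabla\rho|^2=4\rho^3(1-\rho),\qquad\nabla^2\rho=-2\rho^2I+\frac2\rho\nabla\rho\,\nabla\rho^T.\tag{4.3}$$

Set

$$a=1/\sqrt3,\qquad\mu=3\sqrt3/8.$$

The function $|\rho'(t)|$ is increasing and concave on $[0,a]$, equals $\mu$ at $a$, and then decreases to zero. Also, $\rho(a)=3/4$.

### 4.2 Estimates for arbitrary data

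**Lemma 1** *Let $\kappa(b)=\max_{t\ge0}\{\rho(t)-\rho(t+b)\}$. Every profile satisfies*

$$|G(u_1)-G(u_0)|\le\kappa(|u_1-u_0|).$$

*In particular, $|\nabla G|\le\mu$.*

**Proof:** Let $b=|u_1-u_0|$, $v=R(u_1)\nu$, and $t=\|T(u_1)v\|/\|v\|$. By (4.1),

$$G(u_1)=\langle\nu,v\rangle=\|v\|^2/\rho(t).$$

Since $\langle\nu,v\rangle\le\|v\|$, we get $G(u_1)\le\|v\|\le\rho(t)$. Moreover, $\|T(u_0)v\|\le(t+b)\|v\|$, so

$$G(u_1)^2=q_{u_0}(R(u_0)\nu,v)^2\le G(u_0)\|v\|^2/\rho(t+b).$$

Thus $G(u_0)\ge G(u_1)\rho(t+b)/\rho(t)$, and

$$G(u_1)-G(u_0)\le G(u_1)\left(1-\frac{\rho(t+b)}{\rho(t)}\right)\le\rho(t)-\rho(t+b).$$

The roles of $u_0$ and $u_1$ can be exchanged, and $\kappa(b)\le\mu b$. □

The next lemma should be compared with (4.3). It says that a profile steep enough to cancel the gradient of $\rho$ at a point of the ball $|u|\le a$ cannot overcome the concavity of $\rho$ there.

**Lemma 2** *Every profile satisfies $\nabla^2G\le\frac12I$. Moreover, if $\sigma\in[3/4,1]$ and $|\nabla G(u)|^2\ge4\sigma^3(1-\sigma)$, then*

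$$\nabla^2G(u)\le2\sigma^2I-\frac2\sigma\nabla G(u)\nabla G(u)^T.$$

**Proof:** Fix a unit vector $\xi$, and let primes denote derivatives in that direction. Write

$$T=T(u),\quad B=-B(\xi),\quad v=R(u)\nu,\quad e=\nu-v,\quad y=B^*Tv,$$

$$V=\|v\|^2,\quad N=\|Tv\|^2,\quad\gamma=\langle y,v\rangle,\quad\bar G=1-G.$$

Then $\|y\|^2\le N$. The normal equations read $\langle Tv,Tw\rangle=\langle e,w\rangle$, and they give

$$\langle v,e\rangle=N,\qquad V+N=G,\qquad\|e\|^2+N=\bar G.$$

Hence $V\|e\|^2=G\bar G-N+N^2$. The Cauchy–Schwarz inequality now yields $N\le G\bar G\le1/4$.

Differentiating (4.1), we find

$$-q_u(v',w)=\langle Bv,Tw\rangle+\langle y,w\rangle,\qquad G'=-2\gamma,\qquad\tfrac12G''=\|v'\|_u^2-\|Bv\|^2.\tag{4.4}$$

For any real $\lambda$, the normal equations allow us to rewrite the first identity as

$$-q_u(v',w)=\langle Bv-\lambda Tv,Tw\rangle+\langle y+\lambda e,w\rangle.$$

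Therefore $\|v'\|_u^2\le\|Bv-\lambda Tv\|^2+\|y+\lambda e\|^2$, that is,

$$\tfrac12G''\le\|y\|^2-2\lambda\gamma+2\lambda\langle y,e\rangle+\lambda^2\bar G.\tag{4.5}$$

The choice $\lambda=0$ proves the first assertion.

By (4.4), $|\nabla G|^2\le4NV$. With $t^2=N/V$, the proof of Lemma 1 gives $NV\le t^2\rho(t)^4\le27/256$. The function $\sigma^3(1-\sigma)$ decreases from $27/256$ to $0$ on $[3/4,1]$, and the asserted bound increases with $\sigma$. It therefore suffices to treat the value of $\sigma$ for which

$$\sigma^3(1-\sigma)=NV.$$

We must show that $Q=\frac12G''+4\gamma^2/\sigma$ is at most $\sigma^2$. Note that $\gamma^2\le NV$.

If $NV<1/16$, then $\sigma>0.9$ and $Q\le1/4+1/(4\sigma)<\sigma^2$.

Suppose that $NV\ge1/16$. Then $N\ge1/16$ and $G\ge2\sqrt{NV}\ge1/2$. Taking $\lambda=2\gamma/\sigma$ in (4.5) gives

$$Q\le N+\frac4\sigma\gamma\langle y,e\rangle+4\bar G\sigma(1-\sigma).$$

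The largest eigenvalue of $v\otimes e+e\otimes v$ is $\langle v,e\rangle+\|v\|\|e\|$ (this is Buzano's inequality). Consequently,

$$4\gamma\langle y,e\rangle\le2N(N+\|v\|\|e\|)\le3N^2+V\|e\|^2=4N^2-N+G\bar G.$$

For fixed $\sigma$, the expression $N+(4N^2-N)/\sigma$ increases on $N\ge1/16$. Replacing $N$ by its upper bound $G\bar G$, we obtain

$$Q\le G\bar G+\frac{4(G\bar G)^2}{\sigma}+4\bar G\sigma(1-\sigma).\tag{4.6}$$

The right side decreases in $G$ on $[1/2,1]$. Since $N\le G\bar G\le G/2$, we also have

$$NV=N(G-N)\le G^3\bar G.$$

Thus $G\ge\theta\sigma$, where $\theta\sigma$ denotes the root of $x^3(1-x)=NV$ in $[1/2,3/4]$.

Put $L=1+\theta+\theta^2$ and $M=(1+\theta)(1+\theta^2)$. The relation $\theta^3(1-\theta\sigma)=1-\sigma$ gives

$$\sigma=L/M,\qquad1-\sigma=\theta^3/M,\qquad1-\theta\sigma=1/M.$$

These formulas also hold when $\theta=1$, since then $\sigma=3/4$. Substituting $\theta\sigma$ for $G$ in (4.6), we conclude that

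$$Q\le\frac L{M^2}\left(\theta+\frac{4\theta^2}{1+\theta^2}\right)\le\frac L{M^2}\left(\theta+1+\theta^2\right)=\sigma^2.\qquad\square$$

### 4.3 Estimates for an event

**Lemma 3** *Let $d^*$ be an event with parameter $s^*$ and defect $\varepsilon=\varepsilon(r)$. For $g\in D$, define*

$$\mathcal E_g(u)=\langle R(u)d^*-\rho(u)d^*,g\rangle.$$

*Then, on all of $\mathbb R^n$,*

$$|\mathcal E_g|\le\tfrac54\varepsilon\|g\|,\qquad|\nabla\mathcal E_g|\le2\varepsilon\|g\|,\qquad\|\nabla^2\mathcal E_g\|\le8\varepsilon\|g\|.$$

**Proof:** Assume $\|g\|=1$, and let $v=R(u)g$. Since $T(u)d^*=-B(u)d^*$, Assumption (A3) gives

$$\langle g,d^*\rangle=q_u(v,d^*)=(1+|u|^2)\langle v,d^*\rangle-\langle B(u)d^*,T(0)v\rangle.$$

Hence

$$\mathcal E_g(u)=\langle B(m)d^*,T(0)v\rangle,\qquad m=\rho(u)u.\tag{4.7}$$

Differentiate in a unit direction $\xi$. In the norm $\|\cdot\|_u$, the forms $q_u'$ and $q_u''$ are bounded by $1$ and $2$. It follows from (4.1) that

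$$\|v\|_u\le1,\qquad\|v'\|_u\le1,\qquad\|v''\|_u\le4.$$

With $b=u\cdot\xi$, direct computation gives

$$|m'|^2=\rho^2(1-4\rho^2b^2),\qquad|m''|^2=4\rho^4\left(1+|u|^2-(1-4\rho b^2)^2\right).$$

Thus $|m'|\le\rho$ and $|m''|\le2\rho$. Finally, $\|w\|_0\le(1+|u|)\|w\|_u$ for every $w\in\mathcal V$.

By (3.1) and Leibniz's rule, (4.7) and its first two derivatives are bounded by

$$\varepsilon|u|(1+|u|)\rho,\qquad\varepsilon(1+|u|)^2\rho,\qquad4\varepsilon(1+|u|)^2\rho.$$

These are at most $5\varepsilon/4$, $2\varepsilon$, and $8\varepsilon$. □

## 5 Analysis of the outer problem

**Lemma 4** *Let $1/2<\alpha\le1$, $\beta=1-\alpha$, and $\delta=\alpha-\beta$. Suppose that*

$$F=\alpha\rho+\beta G+\mathcal E,$$

*where $G$ is a profile and $\mathcal E\in C^2(\mathbb R^n)$ satisfies $|\nabla\mathcal E|\le\delta/8$ and $\|\nabla^2\mathcal E\|\le\delta/2$ on the ball $|u|\le a$.*

1. *$F$ has exactly one stationary point $\bar u$ in the ball. It satisfies $|\bar u|<a/(2\alpha)$ and $\nabla^2F(\bar u)<0$. The flow $\dot u=\nabla F$ converges to $\bar u$ from every point of the ball.*
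2. *If also $|\mathcal E|\le\delta/16$ and $|\nabla\mathcal E|\le\delta/8$ on $\mathbb R^n$, then $\bar u$ is the unique global maximizer of $F$.*

**Proof:**

1. By Lemma 1, the outward derivative of $F$ on $|u|=a$ is at most $-\delta\mu+\delta/8<0$. The ball is therefore invariant under the flow.

   Let $u$ be a stationary point in the ball. By the concavity of $|\rho'|$ on $[0,a]$,
   $$\alpha\mu|u|/a\le\alpha|\nabla\rho|\le\beta\mu+\delta/8<\mu/2.$$
   Hence $|u|<a/(2\alpha)$. We claim that $F''(u)<0$ in every unit direction.

   Suppose first that $\beta=0$ or $|\nabla G|<|\nabla\rho|$. Stationarity then gives $|\nabla\rho|\le1/8$. Since $|\nabla\rho|=2\rho^2|u|\ge9|u|/8$, we get $|u|\le1/9$. By (4.3), $\rho''\le-2\rho^2(4\rho-3)<-1$. Thus
   $$F''<-\alpha+\beta/2+\delta/2=-\alpha/2.$$

   Otherwise, Lemma 2 applies with $\sigma=\rho(u)$, and
   $$F''\le-2\delta\rho^2+\frac2\rho\left(\alpha(\rho')^2-\beta(G')^2\right)+\frac\delta2.$$
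   Since $\beta G'=-(\alpha\rho'+\mathcal E')$ and $\beta<\alpha$,
   $$\beta(G')^2\ge(\alpha\rho'+\mathcal E')^2/\alpha\ge\alpha(\rho')^2-2|\rho'||\mathcal E'|.$$
   Using $|\rho'|\le\rho$ and $\rho\ge3/4$, we obtain $F''\le-9\delta/8+\delta/2+\delta/2<0$. This proves the claim.

   The stationary points in the ball are thus finite in number and attracting, and every trajectory converges to one of them. Their basins partition the ball into relatively open sets. By connectedness, there is exactly one.

2. Let $|u_1|=t_1>a$. Choose $t_0\in(0,a)$ with $\rho'(t_0)=\rho'(t_1)$, and set $u_0=t_0u_1/t_1$ and $b=t_1-t_0$. The interval $[t_0,t_1]$ is a superlevel set of $|\rho'|$ in $[0,\infty)$. Therefore
   $$\rho(t_0)-\rho(t_1)\ge\int_0^\infty|\rho'|\varphi\,dt\quad\text{whenever }0\le\varphi\le1\text{ and }\int\varphi\le b.$$
   Taking for $\varphi$ the indicators of intervals shows that $\rho(t_0)-\rho(t_1)=\kappa(b)$. Taking $\varphi=\min(1,b)\mathbf 1_{[0,1]}$ shows that $\kappa(b)\ge\frac12\min(1,b)$. By Lemma 1,
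   $$F(u_0)-F(u_1)\ge\delta\kappa(b)-\frac\delta8\min(1,b)>0.$$
   So $F$ attains its maximum, and does so only in the ball. □

We can now state the majority rule.

**Theorem 1** *Assume (A1)–(A3). Suppose that an event with parameter $s^*$ has share $\alpha>1/2$ of the data $d$, and that $\varepsilon(r_1)\le(2\alpha-1)/24$. Then, for $0<r\le r_1$:*

1. *$J_r(\cdot,d)$ has a unique global minimizer $s_r$ in $\mathbb R^n$. The Hessian there is positive definite, and $r\mapsto s_r$ is real analytic.*
2. *$|s_r-s^*|<1/(2\sqrt3\,\alpha r)$.*
3. *$s_r$ is the only stationary point in the ball $|s-s^*|\le1/(\sqrt3\,r)$. The steepest descent flow converges to it from every point of that ball.*

**Proof:** We may assume that $d=\sqrt\alpha\,d^*+\sqrt\beta\,\nu$, where $\beta=1-\alpha$ and $\nu$ is a unit vector orthogonal to $d^*$. (The terms involving $\nu$ are absent if $\beta=0$.) Let $G$ be the profile of $\nu$. Then

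$$\langle d,R(u)d\rangle=\alpha\rho(u)+\beta G(u)+\mathcal E_g(u),\qquad g=\alpha d^*+2\sqrt{\alpha\beta}\,\nu.$$

Since $\|g\|^2=4\alpha-3\alpha^2\le4/3$, we have $\|g\|<6/5$. Lemma 3 therefore verifies all the hypotheses of Lemma 4. By (4.2), this proves everything except analyticity, which follows from the implicit function theorem and the uniqueness in part 3. □

The theorem also gives a continuation scheme. If the initial guess is within a distance $\Delta$ of $s^*$, begin with $r=\min\{r_1,1/(\sqrt3\Delta)\}$. After each descent, multiply $r$ by $2\alpha$, stopping at $r_1$. By parts 2 and 3, every descent starts in the basin of the global minimizer.

## 6 The examples revisited

### 6.1 Existing theory

For plane wave detection, Symes [6] showed that the stationary points of $J_r$ lie within a constant times $e/r$ of the true slope. Here $e$ is the relative $L^2$ noise level, and the source must be sufficiently oscillatory relative to $r$; see [4, Theorems 26 and 27]. This estimate gives neither uniqueness nor a path.

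Gockenbach [4, Theorems 21, 23, and 25] obtained a path to $r=\infty$ for $H^3$ noise that is sufficiently small in $H^2$. The admissible noise level and the starting value of $r$ are not specified, and the end point is only shown to be a local minimizer.

For layered media, Symes proved that a high-frequency version of differential semblance has no secondary minima [8]. He also gave experimental evidence that a related method suppresses coherent noise when the primary reflections dominate the energy [7].

The closest quantitative result concerns a single-trace transmission problem. For it, Symes [9] bounds the stationary points when $e<(\sqrt5-1)/2$. The comparison of the signal gradient with the maximal slope of $\rho$, used at the start of Lemma 4, appears in that paper.

The penalty in [9] is a multiplication operator, so the objective is an average of translates of $1-\rho$, up to scaling. This is the Geman–McClure loss [3], and increasing $r$ is a form of graduated nonconvexity [1]. Breakdown and annealing for losses of this type are studied in [5] and [2]. On a finite array, the operators $R(u)$ do not commute and cannot be diagonalized together. Lemmas 1 and 2 take the place of the scalar representation.

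### 6.2 New results for plane wave detection

**Theorem 2** *Let $d$ be any nonzero $L^2$ data for the problem of Section 2.1. Suppose that the plane wave*

$$d^*=\sum_{k\ne0}c_ke^{ik(t+s^*\cdot x)},\qquad\sum|c_k|^2=1,$$

*has share $\alpha>1/2$. Define $\omega$ by $1/\omega=\sum|c_k|^2/|k|$. Then the conclusions of Theorem 1 hold with*

$$r_1=(2\alpha-1)^2\,\omega X/576.$$

**Proof:** It suffices to show that every unit plane wave satisfies

$$\varepsilon(r)^2\le r/(\omega X).\tag{6.1}$$

The unitary change of variable $t\mapsto t+s^*\cdot x$ reduces us to $s^*=0$. Write $w=\sum w_k(x)e^{ikt}$, fix $k$, and put $\lambda=r/|k|$. The vector field

$$Y_j(x)=\xi_j\cosh(x_j/\lambda)/\cosh(X/\lambda)$$

has the same normal component as $\xi$ on the boundary of the cube. Hence

$$\operatorname{av}(\xi\cdot\nabla w_k)=\operatorname{av}(Y\cdot\nabla w_k+w_k\operatorname{div}Y).$$

The functions $\partial_jY_j$ are mutually orthogonal, and integration gives

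$$\|Y\|^2+\lambda^2\|\operatorname{div}Y\|^2=|\xi|^2\frac\lambda X\tanh\frac X\lambda.$$

It follows that

$$\lambda|\operatorname{av}(\xi\cdot\nabla w_k)|\le|\xi|\sqrt{\lambda/X}\left(\|w_k\|^2+\lambda^2\|\nabla w_k\|^2\right)^{1/2}.$$

Multiplying by $|c_k|$, summing, and applying the Cauchy–Schwarz inequality proves (6.1). □

If $d$ differs from a nonzero plane wave $z$ by at most $e\|z\|$, with $e<1$, then that wave has share at least $1-e^2$. Theorem 2 thus covers all noise of relative level $e<1/\sqrt2$. For fixed $\alpha$, the error at $r=r_1$ is $O(1/(\omega X))$, which is the resolution scale of the array. We have not tried to optimize the constant $576$.

To continue beyond $r_1$, we use the following lemma. It requires the noise to be small only in the weak topology.

**Lemma 5** *Let $X=1$ and $r_1>0$, and let $f=f(t)$ be a nonzero $H^2$ waveform. Suppose that $d_j\to f$ weakly in $L^2$ and that $\|\partial_t^2d_j\|$ is bounded. Then there is $\eta>0$ such that the following hold for large $j$.*

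1. *For each $r\in[r_1,\infty]$, $J_r(\cdot,d_j)$ has exactly one stationary point $s_{r,j}$ in $|s|\le\eta$. It is a nondegenerate local minimizer and is continuous in $r\in[r_1,\infty]$.*
2. *As $j\to\infty$, $\sup_r|s_{r,j}|\to0$ and $\|d_j\|^2-J_\infty(s_{\infty,j},d_j)\to\|f\|^2$.*
3. *If $\limsup\|d_j-f\|<\|f\|$, then $s_{r,j}$ is the unique global minimizer.*

**Proof:** Let $\Gamma_\lambda=(I-\lambda^2\Delta)^{-1}$, where $\Delta$ is the Neumann Laplacian on the cube, and let $\Gamma_\infty$ be the projection onto constants. These are compact contractions, continuous in norm for $\lambda\in(0,\infty]$. If $\hat d_k$ are the temporal Fourier coefficients of $d$, then

$$\Phi(s,r,d):=\|d\|^2-J_r(s,d)=\sum_{k\ne0}\left\langle e^{-iks\cdot x}\hat d_k,\ \Gamma_{r/|k|}e^{-iks\cdot x}\hat d_k\right\rangle.$$

The $k$th term and its first two $s$-derivatives are bounded by $Ck^2\|\hat d_k\|^2$. The tails of these series are therefore small uniformly in $j$, $s$, and $r$.

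Each term, and each of these derivatives, is the quadratic form of a compact operator that depends continuously on $(s,r)$. Weak convergence now implies that $\Phi(s,r,d_j)\to\Phi(s,r,f)$, together with two $s$-derivatives, uniformly on compact subsets of $\mathbb R^n\times[r_1,\infty]$. All these functions are jointly continuous.

The function $J_r(\cdot,f)$ vanishes only at $s=0$. Its second derivative there in the direction $\xi\ne0$ is

$$2\sum_kk^2|\hat f_k|^2\left\langle\xi\cdot x,(I-\Gamma_{r/|k|})\,\xi\cdot x\right\rangle>0.$$

By compactness of $[r_1,\infty]$, the functions $J_r(\cdot,f)$ are uniformly strongly convex on some ball $|s|\le\eta$. They are also bounded away from zero on each compact set that omits the origin. Parts 1 and 2 follow. Moreover, on any fixed larger ball, $s_{r,j}$ is the unique minimizer once $j$ is large.

For part 3, note that $\sqrt\Phi$ is a seminorm in $d$, bounded by $\|d\|$ and nonincreasing in $r$. Thus

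$$\sqrt{\Phi(s,r,d_j)}\le\sqrt{\Phi(s,r_1,f)}+\|d_j-f\|.$$

The first term on the right tends to zero as $|s|\to\infty$, by the Riemann–Lebesgue lemma and the compactness of $\Gamma_\lambda$. On the other hand, $\Phi(0,r,d_j)\to\|f\|^2$ uniformly in $r$. The minimization can therefore be restricted to a fixed ball. □

Now consider a wave field

$$d(x,t)=f(t+s^*\cdot x)+\zeta(x,t),\qquad x\in\mathbb R^n,$$

observed on arrays of increasing size. We call $\zeta$ *incoherent at $s^*$* if $\zeta(Xx,t-Xs^*\cdot x)$ tends weakly to zero, as data on $(-1,1)^n$, when $X\to\infty$. By the Riemann–Lebesgue lemma, any finite sum of plane waves with slopes different from $s^*$ has this property.

**Theorem 3** *Suppose that $f\in H^2$, that $\zeta$ is incoherent at $s^*$, and that*

$$\limsup_{X\to\infty}\|\partial_t^2\zeta\|<\infty,\qquad\limsup_{X\to\infty}\|\zeta\|<\|f\|.$$

*Then, for all sufficiently large $X$ and every $r\in(0,\infty]$, $J_r(\cdot,d)$ has a unique global minimizer $s_r$. It is nondegenerate and depends continuously on $r\in(0,\infty]$. Moreover, $X|s_\infty-s^*|\to0$ as $X\to\infty$.*

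**Proof:** Put $d_X(x,t)=d(Xx,t-Xs^*\cdot x)$, and let $\tilde J$ denote the DSO function for the array $(-1,1)^n$. A change of variables gives

$$J_r(s,d)=\tilde J_{r/X}\big(X(s-s^*),d_X\big).\tag{6.2}$$

Since $d_X\to f$ weakly, the share of $f/\|f\|$ in $d_X$ has lower limit greater than $1/2$. Theorem 2 applies to $\tilde J$ on an interval $(0,r_1]$ that is independent of large $X$. Lemma 5 applies on $[r_1,\infty]$. The two paths agree at $r_1$, where each is the unique global minimizer. □

### 6.3 Sharpness of one half

It is not enough for a wave to be the strongest. In the next example, the path repeatedly leaves a strong wave for a cluster of weaker ones.

**Theorem 4** *Let $n=1$, $0<\alpha<1/2$, and $\theta>0$. There is a finite sum of sinusoidal plane waves, the strongest of which has share $\alpha$, with the following property. For all sufficiently large $X$, there is a continuous path $s_r$, $r\in(0,\infty]$, of nondegenerate local minimizers of $J_r$ such that:*

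1. *$s_r$ is the unique global minimizer for all sufficiently small $r$;*
2. *$S(s_\infty)<\theta$, although $\sup_sS(s)\ge\alpha$.*

**Proof:** Let $\beta=1-\alpha$, and choose $L$ with $\beta^L<\min(\alpha,\theta)$. For a small $\lambda\in(0,1)$, define

$$\alpha_j=\alpha\beta^j,\quad p_j=\lambda^j\quad(0\le j<L),\qquad\alpha_L=\beta^L,\quad p_L=0,$$

$$d(x,t)=\sum_{j=0}^L\sqrt{2\alpha_j}\,\cos\big((j+1)(t+p_jx)\big).$$

Then $\|d\|=1$, and the $j$th wave has share $\alpha_j$. Distinct frequencies do not interact in (2.1). Applying Lemma 3 and (6.1) to each wave gives

$$F(u):=1-J_r(u/r,d)=\sum_{j=0}^L\alpha_j\rho(u-rp_j)+O(\sqrt{r/X})\quad\text{in }C^2(\mathbb R^n).$$

Given $r$, let $i\in\{0,\dots,L-1\}$ be the least index with $rp_{i+1}\le\sqrt\lambda$. Then $rp_j\le\sqrt\lambda$ for $j>i$, and $rp_j>1/\sqrt\lambda$ for $j<i$. Since $\sum_{j>i}\alpha_j=\beta^{i+1}$, we have

$$\beta^{-i}F(u)=\beta\rho(u)+\alpha\rho(u-rp_i)+\mathcal E(u),\qquad\|\mathcal E\|_{C^2(|u|\le a)}\le C\beta^{-L}\left(\sqrt\lambda+\sqrt{r/X}\right),$$

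with $C$ an absolute constant. When $i=0$, the estimate holds on the whole line.

Fix $\lambda$ and $r_1$ so small that Lemma 4, with $\alpha$ and $\beta$ exchanged, applies whenever $r\le r_1X$. For these $r$ there is a unique stationary point $s_r$ with $|s_r|\le a/r$. It is interior to that interval and is a nondegenerate minimizer, so it is continuous in $r$. It is the unique global minimizer when $i=0$, and hence for small $r$.

For $r\ge r_1X$, use (6.2) with $s^*=0$, and apply parts 1 and 2 of Lemma 5 with $f$ equal to the last wave. This gives a path on $[r_1X,\infty]$ along which $X|s_r|\to0$ uniformly as $X\to\infty$. For large $X$, its initial point lies in $|s|\le a/(r_1X)$, so the two paths join. Finally, $S(s_\infty)\to\beta^L<\theta$. □

By nondegeneracy, this is the only continuous path of stationary points issuing from the global minimizers at small $r$. Thus the threshold $1/2$ cannot be lowered in either Theorem 2 or Theorem 3.

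### 6.4 The layer-over-half-space problem

Assumption (A3) prevents noise from gaining influence by concentrating at a few receivers. In the second example, noise at the far offsets acts like a leverage point in regression. We use the geometry of the experiments in [4], where $H=2\ell^*$.

**Theorem 5** *Let $s^*=(c^*,\ell^*)$ be interior to a compact set $K$ in the positive quadrant, and let $H=2\ell^*$. There are numbers $0<r_0<r_1$ and data $d_k$, $k=1,2,\dots$, such that:*

1. *the reflection $\sqrt2\cos k(t-\tau(h,s^*))$ has share $2/3$ of $d_k$;*
2. *for all large $k$, there is no continuous path $r\mapsto s_r$ on $[r_0,r_1]$ consisting of global minimizers of $J_r(\cdot,d_k)$ over $K$.*

**Proof:** Put $\psi=1-\rho$ and $b(h,s)=p(h,s)-p(h,s^*)$. For a number $\eta>0$ to be chosen, we first study

$$I_r(s)=\tfrac23\operatorname{av}\psi(rb(\cdot,s))+\tfrac13\psi\big(r(b(H,s)-\eta)\big).$$

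In the coordinates $(z_1,z_2)=(c^2\ell^2,c^2)$,

$$p=2(z_1/h^2+z_2)^{-1/2},\qquad\partial p/\partial z_2=-p^3/8.$$

At $s^*$, an elementary integration gives

$$\frac{\operatorname{av}p^3}{p(H,s^*)^3}=\frac{15-5\sqrt5}{8}<\frac12.$$

Choose an open neighborhood $U\subset K$ of $s^*$ on which the corresponding ratio remains below $1/2$.

If $s\ne s^*$, then $b(\cdot,s)$ has at most one positive zero. By compactness, we can choose $\eta$ so that $|b(\cdot,s)|>\eta$ on more than half of $[0,H]$ for every $s\in K\setminus U$. For these $s$,

$$I_r(s)>\tfrac13\psi(r\eta)=I_r(s^*).$$

Hence all minimizers of $I_r$ over $K$ lie in $U$, for every $r>0$.

No minimizer satisfies

$$b(H,s)=\eta-a/r.\tag{6.3}$$

Indeed, at such a point of $U$, the $z_2$-derivative of the second term of $I_r$ has magnitude $\mu r\,p(H,s)^3/24$. That of the first term has magnitude at most $\mu r\operatorname{av}p^3/12$, which is smaller.

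Choose $r_0$ so small that $b(H,s)>\eta-a/r_0$ throughout $K$. On the compact set $\{s\in K:b(H,s)\ge\eta/2\}$, the first term of $I_r$ increases to $2/3$ as $r\uparrow\infty$, uniformly by Dini's theorem. Since $I_r(s^*)<1/3$, we can choose $r_1>r_0$ so that every minimizer of $I_{r_1}$ satisfies $b(H,s)<\eta-a/r_1$.

Let $Z\subset K\times[r_0,r_1]$ consist of the pairs satisfying (6.3), together with the pairs $(s,r_1)$ for which $b(H,s)\ge\eta-a/r_1$. The graph of every continuous path in $K$ meets $Z$. The set $Z$ is compact, and $I_r(s)-\min_KI_r$ is continuous and positive on it. Consequently, no family of functions sufficiently close to $I_r$, uniformly on $K\times[r_0,r_1]$, has a continuous path of global minimizers.

It remains to approximate $I_r$ by DSO functions. Write $\tau^*=\tau(h,s^*)$, take a smooth function $\chi$ with $\operatorname{av}\chi^2=1$, and set

$$d_k=\sqrt{4/3}\,\cos k(t-\tau^*)+\sqrt{2/3}\,\chi(h)\cos2k(t-\tau^*-\eta h).$$

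These data satisfy the first assertion. The two frequencies decouple in (2.1). After removal of the oscillating factor, each gives a problem of the form

$$\min_{w\in H^1(0,H)}\left\{\|w-g\|^2+r^2\|w'/(im)+\varphi w\|^2\right\},$$

where $(m,g,\varphi)$ is $(k,\sqrt{2/3},b)$ or $(2k,\chi/\sqrt3,b-\eta)$.

As $m\to\infty$, this minimum tends to

$$\min_{w\in L^2}\left\{\|w-g\|^2+r^2\|\varphi w\|^2\right\}=\operatorname{av}\big(\psi(r\varphi)g^2\big).$$

The upper bound follows by testing with smooth functions. For the lower bound, take a weakly convergent subsequence of minimizers, $w_m\to w$. Then $w_m'/(im)+\varphi w_m$ is bounded in $L^2$ and tends to $\varphi w$ as a distribution, so weak lower semicontinuity applies.

The same argument works along convergent sequences of parameters $(s,r)$. The convergence is therefore uniform on $K\times[r_0,r_1]$. Choosing $\chi$ with support sufficiently near $H$, and then $k$ sufficiently large, makes $J_r(\cdot,d_k)$ as close to $I_r$ as required. □

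The interval $[r_0,r_1]$ does not depend on the frequency, so it eventually lies within any range of $r$ proportional to $k$. The analogue of Theorem 2 is therefore false for this problem. We have not determined the corresponding threshold; Theorem 5 shows that in this geometry it is at least $2/3$.
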